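\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddb}{\rmi\partial\bar\partial}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

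\title{The sharp integrability condition for Gabor phase retrieval on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compactly supported functions are determined up to a global phase by their Gabor transform magnitudes on suitable lattices, whereas no lattice works for all square-integrable functions. We show that the transition takes place at double exponential decay. In every dimension, functions which decay faster than $\exp(-\rme^{c|t|})$ for all $c>0$ are distinguished by their Gabor transform magnitudes on a lattice if and only if the frequencies occurring in that lattice form a dense set. The lattice itself may be arbitrarily sparse. For any fixed $c$, uniqueness fails on every lattice. In dimension one and at density greater than one, we show moreover that only one of the two functions being compared has to decay. The proof rests on a nonlinear theorem of Carlson type for entire functions whose moduli agree on a lattice.
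\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of $f\in L^p(\R^d)$, $p\in[1,\infty]$, is the function
\[
\calG f(x,\omega):=2^{d/4}\int_{\R^d} f(t)\,\rme^{-\pi|t-x|^2}\rme^{-2\pi\rmi t\cdot\omega}\dd t,\qquad (x,\omega)\in\R^{2d}.
\]
We ask how fast $f$ has to decay in order to be determined by the values of $|\calG f|$ on a lattice $\Lambda\subset\R^{2d}$. These values do not change when $f$ is multiplied by a constant of modulus one, so we write $f\sim g$ if $f$ and $g$ differ by such a factor. We say that $\Lambda$ \emph{does phase retrieval} on a space $V$ if, for $f,g\in V$,
\[
|\calG f|=|\calG g|\text{ on }\Lambda\quad\Longrightarrow\quad f\sim g.
\]

Two extreme cases are understood. Alaifari and Wellershoff \cite{AW} showed that no lattice does phase retrieval on $L^2(\R)$; see \cite{GL2,GL3} for other windows and dimensions. On the other hand, Grohs and Liehr \cite{GL1} proved that $\Z\times(4B)^{-1}\Z$ does phase retrieval on $L^4([-B,B])$. Our starting point is the paper \cite{W}, in which Wellershoff asks for more general integrability conditions and obtains uniqueness in $L^p([-B,B])$ for every $p\in[1,\infty]$. Later work reduced the number of samples \cite{W2} and treated further windows and higher dimensions \cite{GLS}, still for compactly supported or bandlimited functions. Whether this assumption can be removed is asked in \cite[Section~8.3]{Phasebook}.

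The lattice results without a support condition that we know of impose analytic structure instead. They concern Gaussian shift-invariant spaces \cite{GL1}, where an irrationality condition already appears, the Gaussian itself \cite{ABSW}, and functions whose Bargmann transform has sufficiently small exponential type \cite{W3}. Uniformly discrete sets that work for all of $L^2(\R^d)$ were recently found in \cite{DGLT}, but they are not lattices.

We determine which integrability conditions lead to uniqueness, and on which lattices. For a continuous function $W:[0,\infty)\to[1,\infty)$, let
\[
L^p_W:=\{f \mid f\,\rme^{W(|\cdot|)}\in L^p(\R^d)\},
\]
and let $\Omega(\Lambda):=\{\omega\mid (x,\omega)\in\Lambda\text{ for some }x\}$ be the set of frequencies occurring in $\Lambda$.

\begin{theorem}\label{thm:intro}
Let $d\geq1$, $p\in[1,\infty]$, and let $\Lambda\subset\R^{2d}$ be a lattice. Suppose that $c_W:=\lim_{s\to\infty}s^{-1}\log W(s)$ exists in $[0,\infty]$. Then, the following are equivalent:
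\begin{enumerate}
\item $\Lambda$ does phase retrieval on $L^p_W$,
\item $c_W=\infty$ and $\Omega(\Lambda)$ is dense in $\R^d$.
\end{enumerate}
\end{theorem}

There is no condition on the density of $\Lambda$ and no Diophantine condition. Almost every lattice qualifies, and so does
\[
\{(an,\,b(k+\sqrt2\,n))\mid n,k\in\Z^d\}
\]
for arbitrarily large $a,b>0$. On such a lattice, decay like $\exp(-\rme^{|t|\log\log|t|})$ implies uniqueness. Decay like $\exp(-\rme^{c|t|})$ does not imply it on any lattice, however large $c$ is.

We prove the positive part for the whole space
\[
\calD:=\Big\{f\ \Big|\ \int_{\R^d}|f(t)|\exp(\rme^{c|t|})\dd t<\infty\text{ for all }c>0\Big\},
\]
and in a form that applies to \emph{every} lattice: within $\calD$, the magnitudes on $\Lambda$ determine the magnitudes on $\R^d\times\Omega(\Lambda)$ (Theorem~\ref{thm:main}). If $d=1$, $\Omega(\Lambda)$ is dense and $\Lambda$ has density greater than one, then each $f\in\calD$ is even determined among all tempered distributions. This fails below density one (Theorem~\ref{thm:oneprior}).

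In \cite{GL1,W}, one passes from samples to lines by applying sampling theorems and theorems of M\"untz--Sz\'asz type to the samples lying on each line. Here, the subspace $\R^d\times\{\omega\}$ typically contains at most one lattice point, and we argue differently. The two Gabor transforms correspond to entire functions $F,G$ on $\C^d$. The equality $|F|=|G|$ on $\Lambda$ allows us to approximate $F/G$ very accurately by quotients of exponential sums. These quotients extend to periodic meromorphic functions on $\C^{2d}$, whose energy we bound by that of $F/G$. The decay of the signals forces the energy to concentrate near $x=0$, and a conservation law then shows that the extensions become constant in the frequency directions.

\paragraph{Outline} Section~\ref{sec:prelim} collects facts about subharmonic functions and Fock spaces, and then establishes the two main ingredients: the approximation by exponential sums (Proposition~\ref{prop:approx}) and the energy estimate (Proposition~\ref{prop:energy}). In Section~\ref{sec:main}, we deduce the uniqueness theorem and show that it is sharp. We then remove the assumption on the second signal and rotate the result with the fractional Fourier transform.

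\paragraph{Notation} Lattices have full rank. For $a,b\in\C^d$, we put $a\cdot b=\sum a_jb_j$, without conjugation. We identify $x+\rmi y\in\C^d$ with $(x,y)\in\R^{2d}$ and write $\Delta_j=\partial_{x_j}^2+\partial_{y_j}^2$. Balls are denoted by $\Ball(u,t)$ and $\Ball_t=\Ball(0,t)$, and $Q_t=[-t,t]^{2d}$. Positive constants $c,C$ may change from line to line. They may depend on the dimension, the lattice and the given functions, but never on the large parameter $r$ introduced in Section~\ref{ssec:approx}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Gabor transform as an entire function}

Set
\[
E_f(z):=\int_{\R^d}f(t)\,\rme^{-\pi|t|^2}\rme^{2\pi t\cdot z}\dd t,\qquad z\in\C^d.
\]
This function is entire, it determines $f$, and
\begin{equation}\label{eq:gabor}
\calG f(x,\omega)=2^{d/4}\rme^{-\pi|x|^2}E_f(x-\rmi\omega).
\end{equation}
We therefore regard $\Lambda$ as a lattice in $\C^d$ by means of $(x,\omega)\mapsto x-\rmi\omega$. Let $\calE$ be the space of entire functions $F$ on $\C^d$ such that, for every $\delta>0$,
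\begin{equation}\label{eq:growth}
\log|F(x+\rmi y)|\leq\delta|x|\log(2+|x|)+C_\delta,\qquad x,y\in\R^d.
\end{equation}
It is invariant under translations. Since $as-\rme^{cs}\leq(a/c)\log^+(a/c)$ for $a,s\geq0$, we have
\begin{equation}\label{eq:DE}
f\in\calD\quad\Longrightarrow\quad E_f\in\calE.
\end{equation}

\subsection{Subharmonic functions}

We use standard properties of subharmonic and plurisubharmonic functions and of positive forms, for which we refer to \cite[Chapters~I and~III]{Demailly}.

\begin{lemma}\label{lem:sub}
Let $s\leq0$ be subharmonic on $\Ball_{4t}\subset\R^n$ with $\sup_{\Ball_t}s\geq-a$. Then,
\[
\int_{\Ball_t}\big(|s|+t|\nabla s|+t^2\Delta s\big)\leq C_n\,a\,t^n.
\]
\end{lemma}

\begin{proof}
The sub-mean value inequality on balls of radius $3t$ centred in $\Ball_t$ gives $\int_{\Ball_{2t}}|s|\leq C_nat^n$. Testing against a cut-off function bounds the mass of $\Delta s$ on $\Ball_{3t/2}$. The Riesz decomposition on that ball then bounds the gradient.
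\end{proof}

The next lemma combines Carleman's formula \cite[Chapter~1]{Boas} with the pigeonhole principle.

\begin{lemma}\label{lem:carleman}
Let $0<\tau\leq\ell_0$, $n\in\mathbb{N}$ and $\ell_1=2^n\ell_0$. Let $s$ be smooth and subharmonic on $\R^2$, with $s(0)\geq0$ and $s(x,y)\leq K(|x|+\tau)$ on $\Ball_{100\ell_1}$. Then, there is $\ell\in[\ell_0,\ell_1]$ such that
\[
\int_{\Ball_{10\ell}}\Delta s\leq CK\ell,\qquad \int_{\Ball_{10\ell}}|x|\,\Delta s\leq\frac{CK\ell^2}{n},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $\ell_0\leq t\leq20\ell_1$, Lemma~\ref{lem:sub} applied to $s-5Kt$ gives $\int_{\Ball_t}|s|\leq CKt^3$ and $\int_{\Ball_t}\Delta s\leq CKt$. In particular, the first inequality holds for all $\ell$.

Let $\psi\geq0$ be obtained from $(x^2+y^2)^{-1}$ by smoothing it in $\Ball_{\ell_0}$, where we keep it comparable to $\ell_0^{-2}$, and cutting it off between the radii $10\ell_1$ and $20\ell_1$. As $x/(x^2+y^2)$ is harmonic,
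\[
|\Delta(x\psi)|\leq C\ell_0^{-3}1_{\Ball_{\ell_0}}+C\ell_1^{-3}1_{\Ball_{20\ell_1}}.
\]
With $s_1=s-K(x+\tau)$, Green's formula yields
\[
\int_{x>0}x\psi\,\Delta s=\int_{x>0}s_1\,\Delta(x\psi)+\int_{x=0}s_1\psi\dd y\leq CK,
\]
because the boundary term is nonpositive. The half-plane $x<0$ is treated in the same way. Finally, the sum of $\ell^{-2}1_{\Ball_{10\ell}}$ over $\ell=\ell_0,2\ell_0,\dots,2^n\ell_0$ is at most $C\psi$, so one of these $\ell$ satisfies the second inequality.
\end{proof}

\subsection{Fock spaces and exponential sums}\label{ssec:fock}

Fix a lattice $\Lambda\subset\C^d$. Put $e_a(z):=\rme^{a\cdot z}$ and
\[
\Gamma:=\{\gamma\in\C^d\mid\Im(\gamma\cdot\lambda)\in\pi\Z\text{ for all }\lambda\in\Lambda\}.
\]
This is a lattice, and $e_\gamma$ is real on $\Lambda$ for $\gamma\in\Gamma$. For a series $A=\sum_{\gamma\in\Gamma}a_\gamma e_\gamma$, we write $A^\#:=\sum\overline{a_\gamma}e_\gamma$. Thus, $A^\#=\overline A$ on $\Lambda$.

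The \emph{Fock space} $\calH_\alpha$ consists of the entire functions with
\[
\norm{H}_\alpha^2:=(\alpha/\pi)^d\int_{\C^d}|H(z)|^2\rme^{-\alpha|z|^2}\dd z<\infty.
\]
Recall that $|H(z)|\leq\norm H_\alpha\rme^{\alpha|z|^2/2}$, that $(e_a,e_b)_\alpha=\rme^{a\cdot\bar b/\alpha}$, and that the $e_a$ span a dense subspace. Let $\calX_\alpha$ be the closed span of $\{e_\gamma\}_{\gamma\in\Gamma}$. We denote by $\calR H$ the restriction of $H$ to $\Lambda$, viewed as an element of $\ell^2(\Lambda)$ with the weight $\operatorname{vol}(\C^d/\Lambda)(\alpha/\pi)^d\rme^{-\alpha|\lambda|^2}$. From now on, $\alpha\leq1$ is so small that
\begin{equation}\label{eq:alpha}
\sum_{\gamma\in\Gamma\setminus\{0\}}\rme^{-|\gamma|^2/(2\alpha)}\leq\tfrac12.
\end{equation}
The first two items below are standard, and the formula for $\calR^*\calR$ in the proof is Janssen's representation \cite{Janssen}.

\begin{lemma}\label{lem:fock}
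\begin{enumerate}
\item The elements of $\calX_\alpha$ are the series $A=\sum a_\gamma e_\gamma$ for which $\sum|a_\gamma|^2\rme^{|\gamma|^2/\alpha}$ is finite, and $\norm A_\alpha^2$ lies between $\frac12$ and $\frac32$ times this sum.
\item For $H\in\calH_\alpha$, we have $\frac12\norm H_\alpha^2\leq\norm{\calR H}^2\leq\frac32\norm H_\alpha^2$.
\item For $H_1,H_2\in\calH_\alpha$, there is $A\in\calX_\alpha$ such that
\[
\norm{A-H_1}_\alpha+\norm{A^\#-H_2}_\alpha\leq C\,\norm{\calR H_1-\overline{\calR H_2}},
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix of the normalised $e_\gamma$ has entries of modulus $\rme^{-|\gamma-\gamma'|^2/(2\alpha)}$. Item~1 follows from \eqref{eq:alpha} and Schur's test.

The characters of $\C^d/\Lambda$ are $\rme^{\gamma\cdot z-\bar\gamma\cdot\bar z}$, $\gamma\in\Gamma$. Poisson summation therefore gives, for $a,b\in\C^d$,
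\begin{equation}\label{eq:poisson}
\operatorname{vol}(\C^d/\Lambda)\Big(\frac\alpha\pi\Big)^d\sum_{\lambda\in\Lambda}\rme^{a\cdot\lambda+b\cdot\bar\lambda-\alpha|\lambda|^2}=\sum_{\gamma\in\Gamma}\rme^{(a+\gamma)\cdot(b-\bar\gamma)/\alpha}.
\end{equation}
Hence, $(\calR e_a,\calR e_b)=(Se_a,e_b)_\alpha$, where
\[
S=\sum_{\gamma\in\Gamma}\rme^{-|\gamma|^2/(2\alpha)}V_\gamma,\qquad V_\gamma H(z)=\rme^{\gamma\cdot z-|\gamma|^2/(2\alpha)}H(z-\bar\gamma/\alpha).
\]
The $V_\gamma$ are unitary, so $\norm{S-I}\leq\frac12$. By density, $\calR$ is bounded and $\calR^*\calR=S$, which proves item~2.

Each $V_\gamma$ preserves $\calX_\alpha$. So does $S^{-1}$, by the Neumann series. A second application of \eqref{eq:poisson} shows that
\[
\calR^*\overline{\calR e_a}=\sum_{\gamma\in\Gamma}\rme^{\gamma\cdot(\bar a-\bar\gamma)/\alpha}e_\gamma\in\calX_\alpha.
\]
By density again, $A:=S^{-1}\calR^*\overline{\calR H_2}$ belongs to $\calX_\alpha$. Now,
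\[
A-H_1=S^{-1}\calR^*(\overline{\calR H_2}-\calR H_1),\qquad \norm{\calR(A^\#-H_2)}=\norm{\calR A-\overline{\calR H_2}},
\]
and item~3 follows from item~2.
\end{proof}

Every $A\in\calX_\alpha$ has an extension to twice as many variables,
\[
\tilde A(z,w):=\sum_{\gamma\in\Gamma}a_\gamma\rme^{\gamma\cdot z+\bar\gamma\cdot w},\qquad z,w\in\C^d.
\]
With $u:=z+\bar w$, the exponentials have modulus $\rme^{\Re(\gamma\cdot u)}$. The sums $\sum_\gamma\rme^{-|\gamma-\alpha\bar u|^2/\alpha}$ are bounded uniformly in $u$ and $\alpha\leq1$. By item~1 and the Cauchy--Schwarz inequality, $\tilde A$ is thus entire and
\begin{equation}\label{eq:lift}
|\tilde A(z,w)|\leq C\norm A_\alpha\rme^{\alpha|u|^2/2}.
\end{equation}
For $\lambda\in\Lambda$, we have
\begin{equation}\label{eq:sym}
\tilde A(z,0)=A(z),\quad \tilde A(z+\lambda,w-\bar\lambda)=\tilde A(z,w),\quad \overline{\tilde A(\bar w,\bar z)}=\widetilde{A^\#}(z,w).
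\end{equation}
In particular, $\tilde A$ is a holomorphic function on $X:=\C^{2d}/\{(\lambda,-\bar\lambda)\mid\lambda\in\Lambda\}$.

We also use the linear coordinates
\[
\zeta_j:=z_j+w_j,\qquad\zeta_{d+j}:=-\rmi(z_j-w_j),\qquad j=1,\dots,d,
\]
and write $\partial_k=\partial/\partial\zeta_k$. In these coordinates, $\Re\zeta=u\in\R^{2d}$ and the periods form a lattice in $\rmi\R^{2d}$. The fibres of $u:X\to\R^{2d}$ are compact tori, parametrised by $w\in\T:=\C^d/\overline\Lambda$. Let $\av\Psi(u)$ be the mean of a function $\Psi$ over the fibre. Then,
\[
\av{\partial_k\Psi}=\av{\bar\partial_k\Psi}=\tfrac12\partial_{u_k}\av\Psi,\qquad\int_{\R^{2d}}\av\Psi\dd u=\int_\T\int_{\C^d}\Psi(z,w)\dd z\dd w,
\]
where $\mathrm dw$ is the normalised Haar measure.

\subsection{Approximation by exponential sums}\label{ssec:approx}

For the remainder of Section~\ref{sec:prelim}, we assume that
\begin{equation}\label{eq:standing}
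F,G\in\calE,\qquad|F|=|G|\text{ on }\Lambda,\qquad F(0)=G(0)=1.
\end{equation}
Let $\beta:=1/(4d)$ and $\epsilon:=\beta/(100d)$. All statements refer to sufficiently large $r$, and we put
\[
L:=r^{2-\beta},\qquad m:=\lceil Lr^{3\epsilon}\rceil,\qquad\alpha:=48m/r^2.
\]
Note that $\alpha\to0$ as $r\to\infty$. We construct approximants by counting dimensions, as one does in Pad\'e approximation.

\begin{proposition}\label{prop:approx}
There are $A,B\in\calX_\alpha$ and polynomials $h_1,h_2$ such that
\begin{enumerate}
\item $\norm A_\alpha\leq\rme^{-L}$ and $\norm B_\alpha\leq\rme^{-L}$,
\item $A-h_1F$, $B-h_1G$, $A^\#-h_2G$ and $B^\#-h_2F$ have norm at most $\rme^{-m}$ in $\calH_\alpha$,
\item $B=\sum_{|\gamma|\leq L/r}b_\gamma e_\gamma$ with $\sum|b_\gamma|^2=\rme^{-4L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the space of polynomials of total degree less than $m$, with the Hardy space norm $|\sum p_kz^k|_r^2=\sum|p_k|^2r^{2|k|}$ of the polydisc of radius $r$. Let $[H]\in\mathcal P$ denote the Taylor polynomial of $H$. The operator $h\mapsto[Gh]$ on $\mathcal P$ is triangular with determinant one, and its norm is at most $\rme^{Cr\log r}$. If $q$ of its singular values are smaller than $\rme^{-L}$, then $qL\leq Cm^dr\log r$. Consequently, $q=o(r^{2d-1/2})$, and every $P$ in a subspace of codimension $q$ can be written as $P=[Gh]$ with $|h|_r\leq\rme^L|P|_r$. The same holds for $F$.

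The span of the $e_\gamma$ with $|\gamma|\leq L/r$ has dimension at least $c(L/r)^{2d}=cr^{2d-1/2}$. It therefore contains a function $B$ with $\sum|b_\gamma|^2=1$ for which $[B]$ lies in the subspace belonging to $G$ and $[B^\#]$ in the one belonging to $F$. As $|B(z)|$ and $|B^\#(z)|$ are at most $Cr^d\rme^{L|z|/r}$, we obtain
\[
[B]=[Gh_1],\qquad[B^\#]=[Fh_2],\qquad|h_1|_r,|h_2|_r\leq\rme^{CL}.
\]
In particular, $|h_1(z)|\leq\rme^{CL}\max\{1,|z|/r\}^m$. It follows that
\[
|(B-h_1G)(z)|\leq\rme^{CL(1+|z|^2/r^2)}(|z|/r)^m.
\]
Indeed, for $|z|\geq r$, each of the two terms obeys this bound. For $|z|\leq r$, we use the Schwarz lemma, since $B-h_1G$ vanishes to order $m$ at the origin. Now, $t\leq\rme^{11t^2-2}$ for $t\geq0$ and $L=o(m)$, so the right-hand side is at most $\rme^{CL-2m}\rme^{\alpha|z|^2/4}$. Arguing in the same way for $B^\#$, we get
\[
\norm{B-h_1G}_\alpha+\norm{B^\#-h_2F}_\alpha\leq\rme^{CL-2m}.
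\]

On $\Lambda$, we can write $F=\upsilon G$ with a sequence $\upsilon$ of modulus one. There,
\[
h_1F-\overline{h_2G}=\upsilon\,(h_1G-B)+\upsilon\,\overline{(B^\#-h_2F)}.
\]
Item~3 of Lemma~\ref{lem:fock} yields $A\in\calX_\alpha$ with $\norm{A-h_1F}_\alpha+\norm{A^\#-h_2G}_\alpha\leq\rme^{-m}$. By item~1 of that lemma, $\norm B_\alpha^2\leq\frac32\rme^{L^2/(48m)}=\rme^{o(L)}$. By item~2, $\norm{h_1F}_\alpha\leq C\norm{h_1G}_\alpha$, so $\norm A_\alpha\leq\rme^{o(L)}$ as well. It remains to multiply $A,B,h_1,h_2$ by $\rme^{-2L}$.
\end{proof}

We will need the lower bounds
\begin{equation}\label{eq:Blower}
\sup_{\Ball_1}\log|B|\geq-CL\log r,\qquad\sup_{\Ball_1}\log|B^\#|\geq-CL\log r.
\end{equation}
To prove them, note that $|B(z)|\leq\rme^{L|z|/r}$, so the region $|z|\geq r$ contributes at most $C\rme^{-m}$ to $\norm B_\alpha^2$. Since $\norm B_\alpha^2\geq\frac12\rme^{-4L}$, we have $\sup_{\Ball_r}|B|\geq\frac12\rme^{-2L}$, while $\sup_{\Ball_{2r}}|B|\leq\rme^{2L}$. The claim follows because $\sup_{\Ball_t}\log|B|$ is convex in $\log t$. The same argument applies to $B^\#$.

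\subsection{Energy estimates}

With $A,B$ from Proposition~\ref{prop:approx}, define on $X$
\[
U:=\log(|\tilde A|^2+|\tilde B|^2),\qquad v_k:=\rme^{-U}(\tilde B\,\partial_k\tilde A-\tilde A\,\partial_k\tilde B).
\]
Thus, $|v_k|$ is the spherical derivative of $\tilde A/\tilde B$ in the direction $\zeta_k$. The function $U$ is plurisubharmonic. Wherever it is finite,
\begin{equation}\label{eq:closed}
\partial_k\bar\partial_lU=v_k\bar v_l,\qquad\text{and hence}\qquad\partial_l(v_k\bar v_q)=\partial_k(v_l\bar v_q).
\end{equation}

We work in the region $|u|\leq\rho:=r^{1-2\epsilon}$. Since $\alpha\rho^2=o(L)$, estimate \eqref{eq:lift} and Cauchy's inequalities show that $\tilde A$, $\tilde B$ and their derivatives up to order two are bounded by $\rme^{-L/2}$ there. In particular, $U\leq-1$. By Parseval's identity, $U\geq-4L$ somewhere on the torus $u=0$. Lemma~\ref{lem:sub} thus gives
\begin{equation}\label{eq:UL1}
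\int_Q(|U|+|\nabla U|)\leq C_QL\qquad\text{for every fixed bounded }Q\subset\C^{2d}.
\end{equation}

The functions $\tilde A$ and $\tilde B$ may come very close to having a common factor. This produces energy which $F/G$ does not control, but only where $U$ is very negative. We discard it with the weights
\[
\chi_M:=(1+U/M)_+^4,\qquad M_1:=Lr^{\epsilon},\qquad M_2:=Lr^{2\epsilon}.
\]
Our goal in this subsection is the following statement.

\begin{proposition}\label{prop:energy}
For $j=1,\dots,d$ and every bounded set $Q\subset\C^{2d}$,
\[
\lim_{r\to\infty}\int_Q\chi_{M_1}|v_{d+j}|^2=0.
\]
\end{proposition}

Introduce the $C^3$ functions of $u$
\[
\sigma_k^-:=\av{\chi_{M_1}|v_k|^2},\qquad\sigma_k:=\av{\chi_{M_2}|v_k|^2},\qquad\sigma:=\sum_{k=1}^{2d}\sigma_k.
\]
On $\Ball_\rho$, we have $0\leq\sigma_k^-\leq\sigma_k$. There is a crude bound,
\begin{equation}\label{eq:crude}
\int_I\sigma_k\dd u_k\leq r\quad\text{for every segment $I\subset\Ball_{\rho/2}$ parallel to the $k$th axis.}
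\end{equation}
Indeed, $\av U$ is plurisubharmonic and independent of $\Im\zeta$, and therefore convex. (It is a function of Ronkin type, cf.~\cite{PR}.) It is negative on $\Ball_\rho$ and, by \eqref{eq:UL1}, at least $-CL$ somewhere in $\Ball_1$. Hence, it is bounded by $CL$ in modulus on $\Ball_{3\rho/4}$ and has Lipschitz constant $CL/\rho=o(r)$ on $\Ball_{\rho/2}$. Now use $4\sigma_k\leq\partial_{u_k}^2\av U$.

Next, let $\kappa$ be the Euclidean K\"ahler form on $X$, and let $\eta=\eta(u)$ be real and smooth. The function $\chi(s)=(1+s/M)_+^4$ is increasing and convex, with $\chi'^2=\frac43\chi\chi''$. When we expand $\ddb(\eta^2\chi(U))$, the term containing $\ddb U$ is nonnegative. The mixed terms are absorbed by $\eta^2\chi''\rmi\partial U\wedge\bar\partial U$ at the cost of $C\chi|\nabla\eta|^2\kappa$. Therefore,
\begin{equation}\label{eq:levi}
\ddb(\eta^2\chi_M)\geq-C\big(|\nabla\eta|^2+|\eta||\nabla^2\eta|\big)\chi_M\,\kappa,
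\end{equation}
with $C$ independent of $M$.

The energy of $F/G$ is measured by $\varphi:=\log(|F|^2+|G|^2)$. We have $\varphi(0)>0$, and \eqref{eq:growth} provides $K=K(r)\geq1$ such that
\begin{equation}\label{eq:K}
\varphi(x+\rmi y)\leq K(1+|x|)\quad\text{on }\Ball_r,\qquad K=o(\log r).
\end{equation}
We use the scales
\[
\tau:=r^{1-6\epsilon},\qquad t_0:=r^{1-5\epsilon},\qquad t_1:=r^{1-3\epsilon}.
\]
Fix a radial $\eta_0\in C_c^\infty(\R^{2d})$ which equals one on $Q_2$, and let $\Phi$ be the probability density proportional to $\eta_0(\cdot/\tau)^2$. Fix also $\phi\in C_c^\infty((-2,2))$ with $0\leq\phi\leq1$ and $\phi=1$ on $[-1,1]$.

Our first lemma compares the energy on $X$ with the energy on the submanifolds $w=0$ and $z=0$. The integrations by parts follow the scheme of the Chern--Levine--Nirenberg inequalities \cite[Chapter~III]{Demailly}.

\begin{lemma}\label{lem:compare}
For $\tau\leq t\leq t_1$, we have
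\begin{equation}\label{eq:mass}
\int_{Q_{2t}}\sigma\leq CKt^{2d-1}.
\end{equation}
Moreover, for $j=1,\dots,d$,
\begin{equation}\label{eq:compare}
(\sigma_j+\sigma_{d+j})*\Phi\leq C\Delta_j(\varphi*\Phi)+r^{-1}\qquad\text{on }Q_{t_1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $M=M_2$ and $\chi=\chi_M$. Let $\eta=\eta_0((u-u_0)/t)$, where $t\geq\tau$ and $|u_0|+t\leq r^{1-5\epsilon/2}$. We claim that, for a constant $C_1$,
\begin{equation}\label{eq:claim}
\int\eta^2(\sigma_j+\sigma_{d+j})\leq C\int\eta^2\Delta_j\varphi+r^{-\beta/2}\int_{\Ball(u_0,C_1t)}\sigma+1.
\end{equation}

Let us first deduce the lemma. Denote the left-hand side of \eqref{eq:mass} by $\mu(t)$. We take $u_0=0$, sum over $j$, and use \eqref{eq:K} and Lemma~\ref{lem:sub} to obtain
\[
\mu(t)\leq CKt^{2d-1}+d\,r^{-\beta/2}\mu(C_1t).
\]
Iterating $16d^2$ times and using the bound $\mu\leq Cr^{2d}$ from \eqref{eq:crude} gives \eqref{eq:mass}. Next, take $t=\tau$ and $u_0\in Q_{t_1}$, and divide \eqref{eq:claim} by $\int\eta^2$. By \eqref{eq:mass}, the last two terms contribute at most $CKr^{2d-1-\beta/2}\tau^{-2d}\leq r^{-1}$. This is \eqref{eq:compare}.

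To prove \eqref{eq:claim}, note that $\partial_{z_j}=\partial_j-\rmi\partial_{d+j}$ and $\partial_{w_j}=\partial_j+\rmi\partial_{d+j}$. Consider
\[
n(w):=\int_{\C^d}\eta^2\chi\,|v_j-\rmi v_{d+j}|^2\dd z,\qquad w\in\T.
\]
It is enough to bound $\int_\T n$ by the right-hand side of \eqref{eq:claim}. Indeed, the involution $(z,w)\mapsto(\bar w,\bar z)$ preserves $u$. By \eqref{eq:sym}, the same argument applied to $(A^\#,B^\#)$ and $h_2(G,F)$ then gives the bound with $v_j+\rmi v_{d+j}$ in place of $v_j-\rmi v_{d+j}$. The average of the two bounds is \eqref{eq:claim}.

\emph{Step 1: the value at $w=0$.} On $\Ball_\rho$, the pair $(A,B)$ and its first derivatives differ from $h_1(F,G)$ and its first derivatives by $O(\rme^{-m/2})$. Where $\chi\neq0$, we have $|A|^2+|B|^2\geq\rme^{-M}$, and $M=o(m)$. At such points, $h_1(F,G)\neq0$, and the spherical derivative does not depend on the common factor $h_1$. Thus,
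\[
|v_j-\rmi v_{d+j}|^2(z,0)=\tfrac14\Delta_j\varphi(z)+O(\rme^{3M-m/2}).
\]
Since $\Delta_j\varphi$ is a positive measure, $n(0)\leq\frac14\int\eta^2\Delta_j\varphi+o(1)$. Differentiating under the integral also shows that $|\nabla n|\leq Cr^{2d}\rme^{3M}$ on $\T$.

\emph{Step 2: integration by parts.} Let $\Theta=\ddb U$. Let $\psi$ be a smooth real function on $\T$, regarded as a function on $X$, and let $\Upsilon$ be a wedge product of $2d-2$ smooth closed nonnegative $(1,1)$-forms. The function $\eta^2\chi$ has compact support in the part of $X$ where $U$ is smooth. For every constant $a$, Stokes' theorem gives
\[
\int_X\eta^2\chi\,\Theta\wedge\ddb\psi\wedge\Upsilon=\int_X(\psi-a)\,\ddb(\eta^2\chi)\wedge\Theta\wedge\Upsilon.
\]
We apply \eqref{eq:levi}, once with $a=\min\psi$ and once with $a=\max\psi$, and get
\begin{equation}\label{eq:CLN}
\Big|\int_X\eta^2\chi\,\Theta\wedge\ddb\psi\wedge\Upsilon\Big|\leq\frac{C\norm\psi_\infty}{t^2}\int_{\operatorname{supp}\eta}\chi\,\Theta\wedge\kappa\wedge\Upsilon.
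\end{equation}

Let $\delta=\rme^{-4M}$ and choose $\psi=\xi(w)\log(|w|^2+\delta^2)$. Here, $\xi$ is a fixed cut-off function on $\T$, supported in a small ball about $0$ and equal to one near $0$. Then, $\norm\psi_\infty\leq CM\leq t^2$, and $\kappa_1:=C_0\kappa+\ddb\psi\geq0$ for a constant $C_0$. Induction on $k$, using \eqref{eq:CLN} and enlarging the ball by a constant factor at each step, shows that
\[
\int_{\operatorname{supp}\eta}\chi\,\Theta\wedge\kappa_1^k\wedge\kappa^{2d-1-k}\leq C\Sigma,\qquad\Sigma:=\int_{\Ball(u_0,C_1t)}\sigma,
\]
for $0\leq k\leq d-1$ and a suitable $C_1$.

Let $\Upsilon_j=\bigwedge_{l\neq j}\rmi\,\mathrm dz_l\wedge\mathrm d\bar z_l$, and write $(\ddb\psi)^d=q\dd w$ on $\T$. Up to a constant factor, $\int_\T nq$ equals
\[
\int_X\eta^2\chi\,\Theta\wedge\ddb\psi\wedge(\kappa_1-C_0\kappa)^{d-1}\wedge\Upsilon_j.
\]
Expanding the power and applying \eqref{eq:CLN} to each term, we find that
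\begin{equation}\label{eq:nq}
\Big|\int_\T nq\Big|\leq CMt^{-2}\Sigma.
\end{equation}
Similarly, \eqref{eq:CLN} with $\Upsilon=(\ddb|w|^2)^{d-1}\wedge\Upsilon_j$ shows that every smooth real function $\psi_0$ on $\T$ satisfies
\begin{equation}\label{eq:nlap}
\Big|\int_\T n\,\Delta\psi_0\Big|\leq C\norm{\psi_0}_\infty t^{-2}\Sigma.
\end{equation}

\emph{Step 3: from $w=0$ to the mean.} The function $q$ has mean zero. On a fixed ball about $0$, it equals $c\delta^2(|w|^2+\delta^2)^{-d-1}$. Outside any fixed neighbourhood of $0$, it is bounded uniformly in $\delta$. Let $\xi_1\geq0$ be a fixed cut-off function supported in this ball and equal to one near $0$. Then, $a_0:=\int\xi_1q$ is comparable to one, and $\nu:=\xi_1q/a_0$ is a probability density with $\int|w|\nu\leq C\delta$. By Step~1,
\[
\int_\T n\nu=n(0)+o(1).
\]
The function $\nu-1-q/a_0$ is smooth, uniformly bounded and has mean zero. As the Green function of $\T$ is integrable, it equals $\Delta\psi_0$ with $\norm{\psi_0}_\infty\leq C$. By \eqref{eq:nq} and \eqref{eq:nlap},
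\[
\int_\T n\leq n(0)+CMt^{-2}\Sigma+o(1).
\]
Since $CMt^{-2}\leq Cr^{-\beta+14\epsilon}\leq r^{-\beta/2}$, this proves \eqref{eq:claim}.
\end{proof}

The next lemma is where $K=o(\log r)$ is used in full strength. Without the weights, the matrix $\av{v_k\bar v_l}$ would essentially be the Hessian of the convex function $\av U$, and every Hessian satisfies $\partial_x^2(s_{yy})=\partial_y^2(s_{xx})$. We show that a logarithmic cut-off almost preserves this conservation law.

\begin{lemma}\label{lem:flux}
Let $P_j:=\{u\mid|u_{d+j}|\leq2t_0\text{ and }|u_k|\leq2\tau\text{ for }k\neq d+j\}$. Then,
\[
\lim_{r\to\infty}\tau^{1-2d}\int_{P_j}\sigma_{d+j}^-=0,\qquad j=1,\dots,d.
\]
\end{lemma}

\begin{proof}
Put $a=j$, $b=d+j$, $x=u_a$ and $y=u_b$, and let $u'$ collect the remaining coordinates, if there are any. The function $s(x,y):=(\varphi*\Phi)|_{u'=0}$ is smooth and subharmonic. Since $\Phi$ is radial, $s(0)\geq\varphi(0)>0$, and \eqref{eq:K} gives $s\leq CK(|x|+\tau)$ on $\Ball_{r/2}$. Lemma~\ref{lem:carleman}, with $\ell_0=2t_0$ and $n=\lfloor\epsilon\log_2r\rfloor$, provides $\ell\in[2t_0,2r^{1-4\epsilon}]$ such that
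\begin{equation}\label{eq:goodscale}
\int_{\Ball_{10\ell}}\varpi\,\Delta s\leq\frac{CK}{\log r},\qquad\text{where }\varpi(x):=\frac{|x|}{\ell^2}+\frac1{\ell\log r}.
\end{equation}

Fix $u'\in[-2\tau,2\tau]^{2d-2}$. Double integrals below are taken over $(x,y)\in[-4\ell,4\ell]^2$. Set
\[
\Sigma:=\iint(\sigma_a+\sigma_b),\qquad J:=v_b\,\partial_aU-v_a\,\partial_bU.
\]
Both identities in \eqref{eq:closed} together imply $\partial_a(v_b\bar J)=\partial_b(v_a\bar J)$. For the Lipschitz function $\vartheta(U)=(1/|U|-2/M_2)_+$ of $U\leq-1$, we therefore have
\[
\partial_a(\vartheta v_b\bar J)-\partial_b(\vartheta v_a\bar J)=1_{\{U>-M_2/2\}}|J|^2/U^2.
\]
Multiply by $\eta^2$, where $\eta=\phi(x/2\ell)\phi(y/2\ell)$, take means and integrate by parts. On $\{U>-M_2/2\}$, we have $\vartheta\leq1/|U|$ and $\chi_{M_2}\geq1/16$. Hence, the integral $I$ of the right-hand side satisfies $I\leq C\ell^{-1}(I\Sigma)^{1/2}$ by the Cauchy--Schwarz inequality, that is,
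\begin{equation}\label{eq:cacc}
I=\iint\eta^2\av{1_{\{U>-M_2/2\}}|J|^2/U^2}\leq C\ell^{-2}\Sigma.
\end{equation}

Since $M_2/M_1=r^\epsilon$, there is a smooth function $0\leq\chi_0(U)\leq1$ which equals one for $U\geq-M_1$, vanishes for $U\leq-M_2/2$, and satisfies $|\chi_0'(U)|\leq C/(|U|\log r)$. Put
\[
T_{kl}:=\av{\chi_0(U)v_k\bar v_l},\qquad R_l:=\av{\chi_0'(U)J\bar v_l}.
\]
Then, $\sigma_k^-\leq T_{kk}\leq16\sigma_k$, and \eqref{eq:closed} gives $\partial_xT_{bl}-\partial_yT_{al}=2R_l$. We use this for $l=a$ and $l=b$. As $\Re T_{ab}=\Re T_{ba}$, we obtain
\begin{equation}\label{eq:law}
\partial_x^2T_{bb}-\partial_y^2T_{aa}=2\Re(\partial_xR_b+\partial_yR_a).
\end{equation}

We test \eqref{eq:law} against $\Xi=(x^2+\tau^2)^{1/2}\phi(x/\ell)\phi(y/\ell)$. Since $|\nabla\Xi|\leq C$ and $\eta=1$ on the support of $\Xi$, estimate \eqref{eq:cacc} yields
\[
\Big|\iint(\Xi_{xx}T_{bb}-\Xi_{yy}T_{aa})\Big|\leq\frac{C(I\Sigma)^{1/2}}{\log r}\leq\frac{C\Sigma}{\ell\log r}.
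\]
Using $\tau\leq\ell/\log r$, one checks that
\[
|\Xi_{yy}|\leq C\varpi,\qquad\Xi_{xx}\geq c\tau^{-1}1_{\{|x|\leq2\tau,\ |y|\leq\ell\}}-C\varpi.
\]
Consequently,
\[
\frac1\tau\iint_{|x|\leq2\tau,\ |y|\leq2t_0}\sigma_b^-\leq C\iint\varpi\,(\sigma_a+\sigma_b).
\]

Finally, we average over $u'$. We have $\Phi\geq c\tau^{-2d}$ on $Q_{2\tau}$, and $\varpi$ changes by a bounded factor when $x$ changes by at most $2\tau$. Thus, \eqref{eq:compare} and \eqref{eq:goodscale} give
\begin{align*}
\tau^{1-2d}\int_{P_j}\sigma_b^-&\leq C\int_{\Ball_{10\ell}}\varpi\cdot\big((\sigma_a+\sigma_b)*\Phi\big)\big|_{u'=0}\dd x\dd y\\
&\leq C\int_{\Ball_{10\ell}}\varpi\cdot(\Delta s+r^{-1})\dd x\dd y\leq\frac{CK}{\log r}+\frac{C\ell}r.
\end{align*}
The right-hand side tends to zero by \eqref{eq:K}.
\end{proof}

It remains to pass from averages at scale $\tau$ to bounded sets.

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
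Define
\[
N(t):=\max_{1\leq k\leq2d}\ \max_{u\in Q_t}\int_{-t}^t\sigma_k^-\dd u_k,
\]
where the coordinates of $u$ other than $u_k$ are held fixed in the integral. Let $\tau\leq t\leq t_1$ and $k\neq l$. Put $\Psi=\phi(u_k/t)^2\chi_{M_1}$, $\xi_l=v_k$ and $\xi_k=-v_l$. With indices $p,q$ ranging over $\{k,l\}$, identity \eqref{eq:closed} says that $\sum_p\partial_p(\xi_p\bar\xi_q)=0$. Together with \eqref{eq:levi}, this gives
\begin{align*}
\sum_{p,q}\partial_p\bar\partial_q(\Psi\xi_p\bar\xi_q)&=\sum_{p,q}(\partial_p\bar\partial_q\Psi)\,\xi_p\bar\xi_q\\
&\geq-Ct^{-2}1_{\{|u_k|\leq2t\}}\chi_{M_1}(|v_k|^2+|v_l|^2).
\end{align*}
When we take means and integrate in $u_k$, only the term $p=q=l$ survives on the left. Hence, $n_k:=\int\phi(u_k/t)^2\sigma_k^-\dd u_k$ satisfies
\[
\partial_{u_l}^2n_k\geq-Ct^{-2}\int_{-2t}^{2t}(\sigma_k^-+\sigma_l^-)\dd u_k.
\]
Inside $Q_{2t}$, the integral of the right-hand side over an interval in $u_l$ is at least $-CN(2t)/t$, by Fubini's theorem. Let $0<h\leq t$. By Taylor's formula, $n_k$ exceeds its average over the centred $u_l$-interval of length $2h$ by at most $C(h/t)N(2t)$. We apply this for each $l\neq k$ in turn and obtain, for $u\in Q_t$,
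\begin{equation}\label{eq:local}
\int_{-t}^t\sigma_k^-\dd u_k\leq(2h)^{1-2d}\int_P\sigma_k^-+C_2\frac htN(2t).
\end{equation}
Here, $C_2$ is a constant and $P\subset Q_{2t}$ is the box of all $u^*$ with $|u^*_k|\leq2t$ and $|u^*_l-u_l|\leq h$ for $l\neq k$.

First, take $h=c_0t$, where the constant $c_0\leq1$ satisfies $C_2c_0\leq2^{-2/\epsilon}$. Then, \eqref{eq:mass} and \eqref{eq:local} give
\[
N(t)\leq CK+2^{-2/\epsilon}N(2t).
\]
Starting at $t=2t_0$, we iterate this $\lfloor\epsilon\log_2r\rfloor$ times and finish with \eqref{eq:crude}. The result is $N(2t_0)\leq CK$.

Now take $t=t_0$, $h=\tau$, $k=d+j$ and $u\in Q_\tau$. Then, $P\subset P_j$, so the first term on the right of \eqref{eq:local} tends to zero by Lemma~\ref{lem:flux}. The second is at most $CKr^{-\epsilon}$. Both bounds are uniform in $u$. Hence, the integral of $\sigma_{d+j}^-$ over any fixed bounded set tends to zero, which is the assertion.
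\end{proof}

\section{Main results}\label{sec:main}

We begin with a statement about entire functions. If $\Lambda\cap\R^d$ is a lattice in $\R^d$, it follows from classical uniqueness theorems of Carlson type \cite[Chapter~9]{Boas}. Its point is that $\Lambda\cap\R^d$ may be trivial. In the proof, the quotients $\tilde A/\tilde B$ converge in measure, as in Nuttall's theorem on Pad\'e approximants \cite{Nuttall}. We do not need the limit to be meromorphic.

\begin{theorem}\label{thm:entire}
Let $\Lambda\subset\C^d$ be a lattice and let $F,G\in\calE$. If $|F|=|G|$ on $\Lambda$, then $|F|=|G|$ on $\Lambda+\R^d$.
\end{theorem}

\begin{proof}
If $F$ vanishes on $\Lambda$, then $F=G=0$ by item~2 of Lemma~\ref{lem:fock}. Otherwise, we translate by a lattice vector and divide by $F(0)$ and $G(0)$, respectively, to achieve \eqref{eq:standing}. Let $r$ run through the large powers of two. We indicate the dependence on $r$ by a subscript where necessary.

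\emph{Step 1: convergence.} Let
\[
\Pi_r:=\rme^{-U}\big(2\tilde A\overline{\tilde B},\ |\tilde A|^2-|\tilde B|^2\big)
\]
be the point of the unit sphere in $\C\times\R$ which corresponds to $\tilde A/\tilde B$. It is defined almost everywhere on $\C^{2d}$. Recall that the points corresponding to $a/b$ and $a'/b'$ have distance
\begin{equation}\label{eq:chordal}
\frac{2|ab'-a'b|}{(|a|^2+|b|^2)^{1/2}(|a'|^2+|b'|^2)^{1/2}}.
\end{equation}
Consider $Z=A_rB_{2r}-A_{2r}B_r$. We have $\alpha_{2r}\leq\alpha_r=\alpha$ and $m_{2r}\geq m_r=m$, and both pairs are close to multiples of $(F,G)$. Proposition~\ref{prop:approx} therefore gives $|Z(z)|\leq C\rme^{-m}\rme^{\alpha|z|^2}$, so $\norm Z_{3\alpha}\leq C\rme^{-m}$. Multiplication is continuous from $\calH_\alpha\times\calH_\alpha$ to $\calH_{3\alpha}$. Hence, $Z\in\calX_{3\alpha}$ and $\tilde Z=\tilde A_r\tilde B_{2r}-\tilde A_{2r}\tilde B_r$.

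Let $Q\subset\C^{2d}$ be bounded. By \eqref{eq:lift}, $|\tilde Z|\leq C_Q\rme^{-m}$ on $Q$. By \eqref{eq:UL1}, both $U_r$ and $U_{2r}$ are at least $-m/4$ on $Q$ outside a set of measure $O(L/m)=O(r^{-3\epsilon})$. Off that set, $|\Pi_r-\Pi_{2r}|\leq C_Q\rme^{-3m/4}$. Summing over the powers of two, we see that $\Pi_r$ converges almost everywhere to a function $\Pi$, and that
\begin{equation}\label{eq:rate}
|\Pi_r-\Pi|\leq\rme^{-m/2}\quad\text{on $Q$ outside a set of measure $O(r^{-3\epsilon})$.}
\end{equation}

\emph{Step 2: the limit depends only on $z+w$.} Since $L/M_1\to0$, estimate \eqref{eq:UL1} shows that $\chi_{M_1}\Pi_r\to\Pi$ in $L^1_{\mathrm{loc}}$. The function $\chi_{M_1}\Pi_r$ is of class $C^1$. On bounded sets, its derivatives with respect to $\Re\zeta_{d+j}$ and $\Im\zeta_{d+j}$ have norm at most
\[
2\chi_{M_1}|v_{d+j}|+4|\nabla U|/M_1.
\]
This tends to zero in $L^1_{\mathrm{loc}}$, by Proposition~\ref{prop:energy} and \eqref{eq:UL1}. Thus, $\Pi$ agrees almost everywhere with a function of $\zeta':=(\zeta_1,\dots,\zeta_d)=z+w$.

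\emph{Step 3: back to $F$ and $G$.} In the coordinates $\zeta$, consider the entire function on $\C^{3d}$
\[
Y(\zeta',\zeta'',\zeta''')=\tilde A(\zeta',\zeta'')\tilde B(\zeta',\zeta''')-\tilde B(\zeta',\zeta'')\tilde A(\zeta',\zeta''').
\]
On every fixed ball, $|Y|\leq1$ for large $r$. By Step~2, \eqref{eq:chordal} and \eqref{eq:rate}, we have $|Y|\leq\rme^{-m/2}$ there outside a set of measure $o(1)$. Lemma~\ref{lem:sub}, applied to $\log|Y|$ unless $Y=0$, now shows that $|Y|\leq\rme^{-cm}$ on the whole of any fixed ball.

Fix $\lambda\in\Lambda$. For an entire function $H$, define the entire functions
\[
H_+(z)=H(z+\lambda),\qquad H_-(z)=\overline{H(\bar z+\lambda)}.
\]
We write $\approx$ for equality up to $O(\rme^{-cm})$, uniformly in $z\in\Ball_1$. The points with $(z,w)$-coordinates $(z,\bar\lambda)$ and $(0,z+\bar\lambda)$ have the same $\zeta'$. By \eqref{eq:sym}, the values of $\tilde A$ at these points are $A_+(z)$ and $A^\#_-(z)$, and similarly for $\tilde B$. The bound for $Y$ and Proposition~\ref{prop:approx} thus give
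\[
A_+B^\#_-\approx B_+A^\#_-,\qquad A_+G_+\approx B_+F_+,\qquad A^\#_-F_-\approx B^\#_-G_-.
\]
All of these functions are bounded on $\Ball_1$ uniformly in $r$, so
\[
B_+B^\#_-F_+F_-\approx A_+B^\#_-G_+F_-\approx B_+A^\#_-G_+F_-\approx B_+B^\#_-G_+G_-.
\]
On the other hand, \eqref{eq:Blower} and Lemma~\ref{lem:sub} imply $\int_{\Ball_1}\log|B_+B^\#_-|\geq-C_\lambda L\log r$. Therefore,
\[
\int_{\Ball_1}\log|F_+F_--G_+G_-|\leq-cm+C_\lambda L\log r.
\]
The right-hand side tends to $-\infty$, and the left-hand side does not depend on $r$. It follows that $F_+F_-=G_+G_-$. For $z\in\R^d$, this says that $|F(z+\lambda)|=|G(z+\lambda)|$.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $\Lambda\subset\R^{2d}$ be a lattice. Then, the following are equivalent for $f,g\in\calD$:
\begin{enumerate}
\item $|\calG f|=|\calG g|$ on $\Lambda$,
\item $|\calG f|=|\calG g|$ on $\R^d\times\Omega(\Lambda)$.
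\end{enumerate}
If $\Omega(\Lambda)$ is dense in $\R^d$, then both are equivalent to $f\sim g$.
\end{theorem}

\begin{proof}
The equivalence follows from \eqref{eq:gabor}, \eqref{eq:DE} and Theorem~\ref{thm:entire}. If $\Omega(\Lambda)$ is dense, then item~2 gives $|E_f|=|E_g|$ on $\C^d$ by continuity. By the open mapping theorem, $E_f$ and $E_g$ differ by a constant factor of modulus one, and so $f\sim g$.
\end{proof}

Next, we show that neither the decay condition nor the condition on $\Omega(\Lambda)$ can be relaxed. The factors $1\pm\rmi e_\gamma$ below come from the counterexamples in \cite{AW}. We combine them with an almost real $\gamma$ and a function that decays rapidly in a thin complex strip.

\begin{proposition}\label{prop:sharp}
For every lattice $\Lambda\subset\R^{2d}$ and every $c>0$, there are smooth functions $f_+\not\sim f_-$ such that $|\calG f_+|=|\calG f_-|$ on $\Lambda$ and
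\[
|f_\pm(t)|\leq C\exp(-\rme^{c|t|}),\qquad t\in\R^d.
\]
If $\Omega(\Lambda)$ is not dense, they can be chosen to have compact support.
\end{proposition}

\begin{proof}
Let $b=2c\sqrt d$ and $q(t)=\exp(-\sum_j\cosh(bt_j))$ for $t\in\C^d$. If $|\Im t|\leq1/b$, then
\[
|q(t)|\leq\exp\Big(-\frac12\sum_j\cosh(b\Re t_j)\Big)\leq\exp\Big(-\frac14\rme^{2c|\Re t|}\Big).
\]
The set $\{|\Im\gamma|\leq1/b\}$ is convex and symmetric and has infinite volume. By Minkowski's theorem, it contains some $\gamma\in\Gamma\setminus\{0\}$. The functions
\[
f_\pm(t):=\rme^{\pi|t|^2}\Big(q(t)\pm\rmi\,q\big(t-\tfrac\gamma{2\pi}\big)\Big)
\]
then have the required decay. Shifting the contour of integration gives
\[
E_{f_\pm}(z)=(1\pm\rmi\rme^{\gamma\cdot z})\int_{\R^d}q(t)\rme^{2\pi t\cdot z}\dd t.
\]
These two functions are not proportional. They have the same modulus on $\Lambda$, because $e_\gamma$ is real there.

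If $\Omega(\Lambda)$ is not dense, its closure is a proper closed subgroup of $\R^d$ and is annihilated by a nontrivial character. Hence, $\Gamma$ contains a real vector $\gamma\neq0$, and the same construction works with any nonzero $q\in C_c^\infty(\R^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
If $c_W=\infty$, then, for every $c>0$, we have $W(s)\geq\rme^{cs}+s$ for large $s$. H\"older's inequality gives $L^p_W\subset\calD$, so item~2 implies item~1 by Theorem~\ref{thm:main}. If $c_W<\infty$, the functions from Proposition~\ref{prop:sharp} with $c=c_W+1$ belong to $L^p_W$. If $\Omega(\Lambda)$ is not dense, the compactly supported ones do. In both cases, item~1 fails.
\end{proof}

In dimension one, the assumption on the second signal can be traded for a condition on the density $D:=1/\operatorname{vol}(\R^2/\Lambda)$. We use Lagrange interpolation to transfer growth from the lattice to the plane. Such transfer principles are classical, and they were applied to Gabor phase retrieval in \cite{ABSW,W3}. For a tempered distribution $g$, the functions $\calG g$ and $E_g$ are defined by duality, and $\calG g$ grows at most polynomially.

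\begin{theorem}\label{thm:oneprior}
Let $\Lambda\subset\R^2$ be a lattice of density $D>1$ such that $\Omega(\Lambda)$ is dense. Then, the following are equivalent for $f\in\calD$ and $g\in\mathcal S'(\R)$:
\begin{enumerate}
\item $f\sim g$,
\item $|\calG f|=|\calG g|$ on $\Lambda$.
\end{enumerate}
On a lattice of density $D<1$, no $f\in L^2(\R)$ is determined up to global phase among all functions in $L^2(\R)$.
\end{theorem}

\begin{proof}
The Weierstrass sigma function of $\Lambda$, multiplied by a suitable factor $\rme^{az^2}$, is an entire function $\varsigma$ with simple zeros exactly on $\Lambda$ for which $|\varsigma(z)|\rme^{-\pi D|z|^2/2}$ is $\Lambda$-periodic \cite[Section~3]{GLy}. In particular, $|\varsigma'(\nu)|=\rme^{\pi D|\nu|^2/2}$ for $\nu\in\Lambda$.

Let $D>1$ and assume item~2. For $\lambda\in\Lambda$, the function $H(z)=E_g(\lambda+z)\rme^{-\pi z^2/2}$ satisfies $\log|H(z)|\leq\pi|z|^2/2+C_\lambda(1+|z|)$, by \eqref{eq:gabor}. Hence, $H/\varsigma$ decays like a Gaussian on the boundaries of large period parallelograms that keep a fixed distance from $\Lambda$. The residue theorem gives
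\[
H(z)=\sum_{\nu\in\Lambda}\frac{H(\nu)}{\varsigma'(\nu)}\,\frac{\varsigma(z)}{z-\nu}.
\]
For $z$ in a fixed fundamental parallelogram, we conclude that
\[
|E_g(\lambda+z)|\leq C\sum_{\nu\in\Lambda}|E_f(\lambda+\nu)|\,\rme^{-\pi(D-1)|\nu|^2/2},
\]
with $C$ independent of $\lambda$. The function $k(s)=s\log(2+s)$ satisfies $k(s+s')\leq4k(s)+4k(s')$. Inserting \eqref{eq:growth} for $E_f$, we obtain $|E_g(\lambda+z)|\leq C_\delta\rme^{4\delta k(|\Re\lambda|)}$ for every $\delta>0$. Thus, $E_g\in\calE$. Theorem~\ref{thm:entire} now yields $f\sim g$, as in the proof of Theorem~\ref{thm:main}.

If $D<1$, then $\varsigma\in\calH_\pi$. It is therefore the Bargmann transform $2^{1/4}\rme^{-\pi z^2/2}E_h(z)$ of some $h\in L^2(\R)\setminus\{0\}$ \cite[Section~3.4]{Groechenig}. All the functions $f+ah$, $a\in\C$, have the same Gabor transform on $\Lambda$.
\end{proof}

Following \cite{GL1,W}, we finish by rotating the time-frequency plane. Let $\calF_\theta$ be the fractional Fourier transform on $\mathcal S'(\R)$. The function $|\calG\calF_\theta f|$ is obtained by rotating $|\calG f|$ through the angle $\theta$ \cite{Almeida}. In this form, our results apply to every planar lattice, including the rectangular ones.

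\begin{corollary}
Let $\Lambda\subset\R^2$ be a lattice. For all but countably many $\theta\in\R$, it does phase retrieval on $\calF_\theta\calD$. If its density exceeds one, then, for the same $\theta$, every $f\in\calF_\theta\calD$ is determined up to global phase among all tempered distributions by $|\calG f|$ on $\Lambda$.
\end{corollary}

\begin{proof}
The frequencies of a planar lattice are dense exactly when the lattice contains no nonzero vector $(x,0)$. This is the case for all but countably many rotations of $\Lambda$. Apply Theorems~\ref{thm:main} and~\ref{thm:oneprior} to the rotated lattice.
\end{proof}

\end{document}
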